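# Minimal Power of Spatial Continuum Gaussian Channels: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the formula of Gorce, Poor and Kelif for the minimal power that serves a spatial continuum of users over a Gaussian broadcast channel. The setting is theirs: real scalar channels, independent private messages, bounded noise variance, a finite sum-rate and vanishing error probability. The continuum is the limit of finite networks whose noise levels converge to the true ones.

The capacity region of the finite broadcast channel and the entropy power inequality are not assumed. The one entropy estimate needed in the converse follows from the chain rule, applied to exchangeable noisy copies of the received signal. A single integral gives the minimal power of each finite network and of the continuum, so no differential equation has to be derived. The only coding theorem quoted is Shannon's, for one transmitter and one receiver. The multiple access channel with a sum-power constraint is treated as well, without duality.

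**Keywords:** broadcast channel, multiple access channel, spatial continuum, minimal power, entropy power, Han's inequality.

## 1 Introduction

In the spatial continuum broadcast channel (SCBC), a base station (BS) sends private data to users spread over a cell. In the spatial continuum multiple access channel (SCMAC), the data flow toward the BS. Gorce, Poor and Kelif [1] introduced both models. Their main result, Theorem 3.3 of [1], gives the minimal power of the Gaussian SCBC as

$$
\tilde P_m=2\eta_s\int_{\nu_m}^{\nu_M}x\,f_\nu(x)\,e^{2\eta_sG_\nu(x)}\,dx. \tag{1}
$$

Here $\eta_s$ is the sum-rate in nats, and $f_\nu$ and $G_\nu$ are the density and the complementary distribution function of the users' noise variance.

The proof in [1] establishes two refinement theorems for partitions, quotes the capacity region of the $K$-user Gaussian broadcast channel, and turns a power recursion into a differential equation. Related large-system formulas had been obtained by Caire, Müller and Knopp [2]. The finite region also has a known expression as a sum of exponentials [3, eq. (22)], which is the discrete form of the integral used below.

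The hard part of (1) lies in the converse of the quoted region. Superposition coding is due to Cover [4], and Bergmans [5] proved it optimal with the entropy power inequality. Stam's proof of that inequality [6] integrates Fisher information along the heat flow, and Rioul's short proof [7] builds a triangular transport map. Other converses use the I-MMSE identity with a single-crossing property [8], or the existence of extremizers with a characterization of Gaussian laws [9]. None of these tools is needed here.

Under the assumptions of Section 2, this paper provides the following:

- A proof of the entropy power inequality with one white Gaussian summand. It uses a linear change of variables and the chain rule, with no differentiation, transport map or extremizer (Lemma 3.1).
- A resulting proof of (1), and of the access capacity region, from single-user random coding. It covers general rate densities, and noise distributions without a density in the form (8) below.
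- The same result for the SCMAC with transferable powers.

Several ideas are borrowed. The coding scheme is Cover's, and the order of conditioning in the converse is Bergmans's (see also [3]). The averaging step in Lemma 3.1 is Han's inequality [10]. Kamath and Nair [11] used this mechanism to find the strong data processing constant for sums of i.i.d. variables, and Lemma 3.1 may be read as a Gaussian instance of their argument, with the reference variance set to the entropy power. Subadditivity after a rotation is also known to give entropy inequalities for symmetric variables [12]. To our knowledge, the use of this mechanism for the broadcast converse is new.

## 2 Model and notations

Logarithms are natural. The cell is a measurable set $\Omega\subset\mathbb R^2$. The equivalent noise variance $\nu(x)$ is the receiver noise divided by the power gain at $x$. It is measurable and positive almost everywhere, with values in $[\nu_m,\nu_M]$, where $0\le\nu_m<\nu_M<\infty$.

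**Definition 2.1 (Requested rates).** A rate density is an integrable function $\rho\ge0$ on $\Omega$, in bits per channel use and unit area. A set $B$ requests $\mathcal R(B)=\log2\int_B\rho(x)\,dx$ nats. The sum-rate $\eta_s=\mathcal R(\Omega)$ is assumed positive. We put $G_\nu(t)=\mathcal R(\nu\ge t)/\eta_s$, and write $f_\nu$ for the density of this distribution when it has one.

The uniform case of [1] is $\rho=\mathcal I_0u$, where $u$ is the user density and $U_T=\int_\Omega u$. Then $\eta_s=\log2\cdot\mathcal I_0U_T$.

**Definition 2.2 (Networks).** A network $\mathfrak N$ is a measurable partition $B_1,\dots,B_K$ of $\Omega$ with one node per cell. Node $k$ has rate $R_k=\mathcal R(B_k)$ and a noise level $\nu_k\in[0,\nu_M]$, numbered so that $\nu_1\le\dots\le\nu_K$. The step function equal to $\nu_k$ on $B_k$ is denoted by $\nu_{\mathfrak N}$. A sequence $\mathfrak N^{(i)}$ is *resolving* if $\nu_{\mathfrak N^{(i)}}\to\nu$ almost everywhere.

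The networks of [1] arise by bisecting $[\nu_m,\nu_M]$ repeatedly and giving each cell its best or its worst noise level. Both choices give resolving sequences.

For a bounded measurable $v\ge0$ on $\Omega$, define

$$
\mathcal P(v)=\int_0^\infty\left(e^{2\mathcal R(v>t)}-1\right)dt. \tag{2}
$$

**Property 2.1 (Continuity).** For any two such functions,

$$
|\mathcal P(v)-\mathcal P(w)|\le2e^{2\eta_s}\int_\Omega|v-w|\,d\mathcal R.
$$

*Proof.* The function $e^{2r}$ is $2e^{2\eta_s}$-Lipschitz on $[0,\eta_s]$. Moreover, $|\mathcal R(v>t)-\mathcal R(w>t)|\le\int_\Omega|\mathbf 1_{v>t}-\mathbf 1_{w>t}|\,d\mathcal R$, and the integral of $|\mathbf 1_{v>t}-\mathbf 1_{w>t}|$ over $t\ge0$ is $|v-w|$. ∎

Throughout, $Z_t$ is an $\mathcal N(0,tI_n)$ vector independent of the signal to which it is added and of the conditioning variables. The conditional entropy power of $V\in\mathbb R^n$ is

$$
N(V|S)=\frac1{2\pi e}\,e^{2h(V|S)/n}.
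$$

Besides the basic rules of entropy, we use Fano's inequality, the Gaussian maximum entropy bound $N(V)\le\mathbb E\|V-\mathbb EV\|^2/n$, and one coding theorem [13, Sec. 9.1].

**Shannon's theorem.** *Let $p,s>0$ and $R<\frac12\log(1+p/s)$. Draw $\lceil e^{nR}\rceil$ codewords independently from $\mathcal N(0,pI_n)$, and observe a uniformly chosen one in independent $\mathcal N(0,sI_n)$ noise. The maximum likelihood error probability, averaged over the codebook, tends to $0$ as $n\to\infty$.*

## 3 Gaussian-SCBC: coding theorems and minimal power

### 3.1 Transmission over a finite network

**Definition 3.1 (Relative achievability).** A code of length $n$ and power $P$ for $\mathfrak N$ has independent messages $W_k$, uniform on finite sets of sizes $M_k\ge e^{nR_k}$. The BS maps them to $X\in\mathbb R^n$ with $\mathbb E\|X\|^2\le nP$. Node $k$ estimates $W_k$ from $Y_k=X+Z_{\nu_k}$, with error probability at most $\epsilon$. The density $\rho$ is *achievable with power $P$ w.r.t. $\mathfrak N$* if such codes exist with $n\to\infty$ and $\epsilon\to0$.

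Both coding theorems rest on one identity. Let $\Pi_k$ be the integral (2) for the first $k$ nodes alone:

$$
\Pi_k=\int_0^\infty\Big(\exp\Big(2\sum_{l\le k}R_l\mathbf 1_{\nu_l>t}\Big)-1\Big)dt.
$$

Thus $\Pi_0=0$ and $\Pi_K=\mathcal P(\nu_{\mathfrak N})$. The integrands of $\Pi_k$ and $\Pi_{k-1}$ vanish for $t\ge\nu_k$. For $t<\nu_k$, their exponentials are in the ratio $e^{2R_k}$. Hence

$$
\Pi_k+\nu_k=e^{2R_k}(\Pi_{k-1}+\nu_k). \tag{3}
$$

### 3.2 Achievability and converse

**Theorem 3.1 (Achievability).** *If $P>\mathcal P(\nu_{\mathfrak N})$, then $\rho$ is achievable with power $P$ w.r.t. $\mathfrak N$.*

*Proof.* Discard the nodes of rate zero. Let $\Pi'_k$ be the values of $\Pi_k$ when every noise level is raised by $\delta>0$. By Property 2.1 we may choose $\delta$ so that $\Pi'_K<P$. Put $p_k=\Pi'_k-\Pi'_{k-1}>0$. Then (3) reads

$$
R_k=\frac12\log\Big(1+\frac{p_k}{\Pi'_{k-1}+\nu_k+\delta}\Big).
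$$

Draw independent Gaussian codebooks with rates $R_k$ and variances $p_k$, and send the sum $X$ of the $K$ selected codewords. Node $k$ decodes and subtracts the layers $K,K-1,\dots,k$ in turn.

Fix $l\ge k$. With the true layers above $l$ subtracted, layer $l$ is observed in independent white Gaussian noise of variance

$$
\Pi'_{l-1}+\nu_k<\Pi'_{l-1}+\nu_l+\delta.
$$

By Shannon's theorem, the average error probability of this step tends to $0$. If the variance is zero, the step is almost surely correct. A union bound covers the at most $K^2$ steps.

Finally, send $0$ whenever $\|X\|^2>nP$. This event has vanishing probability, by the law of large numbers. Some realization of the codebooks therefore gives the required code. ∎

The converse needs a lower bound on the entropy gained when noise is added. The idea is to split the signal into $L$ exchangeable noisy copies. Averaging all of them returns the signal, while averaging only $j$ of them returns a noisier version.

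**Lemma 3.1 (Growth of entropy power).** *Let $S$ take finitely many values, and let $V\in\mathbb R^n$ have a finite second moment and finite $h(V|S)$. Then, for all $t\ge0$,*

$$
N(V+Z_t|S)\ge N(V|S)+t.
$$

*Proof.* Put $\tau=N(V|S)$. The entropy $h(V+Z_t|S)$ is nondecreasing in $t$, as one sees by conditioning on the extra noise, and it is finite by the maximum entropy bound. Approximating $t$ from below, it suffices to treat $t=\tau(L/j-1)$ with integers $1\le j\le L$.

Take i.i.d. vectors $\xi_1,\dots,\xi_L\sim\mathcal N(0,L\tau I_n)$, independent of $(S,V)$. Write $\bar\xi_j$ for the average of the first $j$, and set

$$
A_i=V+\xi_i-\bar\xi_L,\qquad i=1,\dots,L.
$$

The average of $A_1,\dots,A_j$ is $V+(\bar\xi_j-\bar\xi_L)$, and the noise term has covariance $L\tau(1/j-1/L)I_n=tI_n$.

The differences $A_i-A_1=\xi_i-\xi_1$, for $2\le i\le j$, are uncorrelated with $\bar\xi_j$ and $\bar\xi_L$. Being Gaussian and built from the $\xi_i$ alone, they are jointly independent of $(S,V,\bar\xi_j-\bar\xi_L)$. The linear map from $(A_1,\dots,A_j)$ to the average and these differences has determinant $1$. Therefore

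$$
h(A_1,\dots,A_j|S)=h(V+Z_t|S)+c_j,\qquad h(A_1,\dots,A_L|S)=h(V|S)+c_L. \tag{4}
$$

Here $c_j=h(\xi_2-\xi_1,\dots,\xi_j-\xi_1)$ is finite, $c_1=0$, and the second identity is the case $j=L$ of the first.

Given $S$, the $A_i$ are exchangeable, so

$$
h(A_{i+1}|A_1,\dots,A_i,S)\le h(A_{i+1}|A_2,\dots,A_i,S)=h(A_i|A_1,\dots,A_{i-1},S).
$$

The terms of the chain rule are thus nonincreasing, and the mean of the first $j$ is at least the mean of all $L$. With (4), this gives

$$
\frac{h(V+Z_t|S)+c_j}{j}\ge\frac{h(V|S)+c_L}{L}. \tag{5}
$$

Now repeat the construction with $V^*\sim\mathcal N(0,\tau I_n)$ in place of $V$, and with $S$ constant. For $i\ne l$, the covariance of $A_i$ and $A_l$ becomes $(\tau-L\tau/L)I_n=0$. The $A_i$ are then i.i.d., so (5) is an equality for $V^*$.

The constants $c_j,c_L$ are unchanged, and $h(V^*)=h(V|S)$ by the choice of $\tau$. The right side of (5) is therefore the same in both cases. Comparing the left sides yields

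$$
h(V+Z_t|S)\ge h(V^*+Z_t)=\frac n2\log\big(2\pi e(\tau+t)\big).\qquad∎
$$

**Theorem 3.2 (Converse).** *If $\rho$ is achievable with power $P$ w.r.t. $\mathfrak N$, then $P\ge\mathcal P(\nu_{\mathfrak N})$.*

*Proof.* Nodes with $\nu_k=0$ do not affect (2). Discard them, and regard their messages as private randomness of the encoder. If no node remains, there is nothing to prove. Otherwise $\nu_1>0$. Since $X$ takes finitely many values, all entropies below are finite.

For a given code, put

$$
S_k=(W_{k+1},\dots,W_K),\qquad q_0=0,\qquad q_k=N(Y_k|S_k)-\nu_k\quad(k\ge1).
$$

First,

$$
N(Y_k|S_{k-1})\ge q_{k-1}+\nu_k. \tag{6}
$$

For $k=1$, this follows by conditioning further on $X$. For $k\ge2$, it is Lemma 3.1 with $V=Y_{k-1}$, $S=S_{k-1}$ and $t=\nu_k-\nu_{k-1}$, because $(S,Y_k)$ has the same law as $(S,V+Z_t)$.

Second, the independence of the messages and Fano's inequality give

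$$
h(Y_k|S_k)-h(Y_k|S_{k-1})=I(W_k;Y_k|S_k)\ge nr_k,\qquad r_k=(1-\epsilon)R_k-\frac{\log2}{n}.
$$

Together with (6), this yields

$$
q_k+\nu_k\ge e^{2r_k}(q_{k-1}+\nu_k). \tag{7}
$$

Along the sequence of codes, $r_k\to R_k$. Comparing (7) with (3), induction on $k$ gives $\liminf q_k\ge\Pi_k$. Finally, $S_K$ is empty, so the maximum entropy bound gives $q_K\le P$. Hence $P\ge\Pi_K$. ∎

### 3.3 Minimal power and uniform capacity

**Definition 3.2 (Minimal power).** Fix a resolving sequence. The density $\rho$ is *asymptotically achievable with power $P$* if, for every $P'>P$, it is achievable with power $P'$ w.r.t. $\mathfrak N^{(i)}$ for all large $i$. The least such $P$ is the minimal power $\tilde P_m$.

- Note 1: As in [1], the block length tends to infinity for each fixed network, and the network is then refined.
- Note 2: The margin $P'>P$ is the usual closure of a capacity region, left implicit in [1]. It affects only the boundary value $P=\tilde P_m$.

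**Theorem 3.3 (Minimal power of the Gaussian-SCBC).** *Under the assumptions of Section 2, for every resolving sequence,*

$$
\tilde P_m=\mathcal P(\nu)=\int_0^{\nu_M}\left(e^{2\eta_sG_\nu(t)}-1\right)dt. \tag{8}
$$

*More precisely, each power above this value suffices w.r.t. $\mathfrak N^{(i)}$ for all large $i$, and each power below it fails for all large $i$. When the density $f_\nu$ exists, (8) equals (1).*

*Proof.* By Theorems 3.1 and 3.2, the power threshold of $\mathfrak N^{(i)}$ is $\mathcal P(\nu_{\mathfrak N^{(i)}})$. By Property 2.1 and bounded convergence, these thresholds tend to $\mathcal P(\nu)$. Since $\mathcal R(\nu>t)=\eta_sG_\nu(t)$ for all but countably many $t$, this proves (8) and the precise statement.

If $f_\nu$ exists, then $G_\nu$ is absolutely continuous with $G_\nu(\nu_M)=0$, so

$$
e^{2\eta_sG_\nu(t)}-1=2\eta_s\int_t^{\nu_M}f_\nu(x)\,e^{2\eta_sG_\nu(x)}\,dx.
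$$

Integrate over $0\le t\le\nu_M$ and exchange the integrals. The inner integral over $0\le t\le x$ supplies the factor $x$ in (1). ∎

For $\rho=\mathcal I_0u$, the function $G_\nu$ does not depend on $\mathcal I_0$. The right side of (8) then increases continuously and strictly from $0$ to $\infty$ with $\mathcal I_0$. The uniform capacity under a budget $P_M>0$ is the unique $\mathcal I_0$ at which it equals $P_M$.

### 3.4 Access capacity region

The proof did not require $\rho$ to be proportional to $u$. The set of rate densities that are asymptotically achievable with power $P$ is therefore

$$
\mathcal U_\Omega(P)=\left\{\rho:\ \int_0^{\nu_M}\Big(2^{\,2\int_{\{\nu>t\}}\rho(x)\,dx}-1\Big)dt\le P\right\}. \tag{9}
$$

When $f_\nu$ exists, this is condition (17) of [1].

## 4 Gaussian-SCMAC: coding theorem and minimal power

In [1], the uplink result is deduced from the duality theorem of [14]. The form (2) allows a direct proof, using the classical sum-rate bounds and the decoding order familiar from [15].

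**Definition 4.1 (Uplink code).** Node $k$ maps $W_k$ to a signal that reaches the BS as $X_k\in\mathbb R^n$. The BS observes $Y=\sum_kX_k+Z_1$ and decodes all messages, with joint error probability at most $\epsilon$. A received power $Q_k=\mathbb E\|X_k\|^2/n$ costs the transmit power $\nu_kQ_k$. Powers are transferable, so the constraint is $\sum_k\nu_kQ_k\le P$. Messages and achievability are as in Definitions 3.1 and 3.2.

**Theorem 4.1 (Minimal power of the Gaussian-SCMAC).** *Theorems 3.1–3.3 and the region (9) also hold for uplink codes.*

*Proof.* Only Theorems 3.1 and 3.2 have to be checked. Both directions use

$$
\sum_k\nu_kQ_k=\int_0^{\nu_K}\sum_{k:\,\nu_k>t}Q_k\,dt. \tag{10}
$$

*Achievability.* Discard the nodes of rate zero. Put $T_k=R_k+\dots+R_K$, $T_{K+1}=0$ and $Q_k=e^{2T_k}-e^{2T_{k+1}}$. The sum in the integrand of (10) telescopes to $e^{2\mathcal R(\nu_{\mathfrak N}>t)}-1$, so the total cost is $\mathcal P(\nu_{\mathfrak N})$. Also,

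$$
R_k=\frac12\log\Big(1+\frac{Q_k}{1+\sum_{l>k}Q_l}\Big).
$$

Use Gaussian codebooks of variances $(1+\delta)Q_k$, and decode in the order $1,\dots,K$. Each ratio above strictly increases, so Shannon's theorem applies at every step, as in Theorem 3.1. Replace by $0$ each codeword of energy above $n(1+2\delta)Q_k$. This changes the error probability by $o(1)$, and the cost is at most $P$ for small $\delta>0$.

*Converse.* Fix $t$, and reveal to the BS the messages of the nodes with $\nu_k\le t$. The remaining inputs are independent, so their variances add. Fano's inequality and the maximum entropy bound give

$$
(1-\epsilon)\,\mathcal R(\nu_{\mathfrak N}>t)-\frac{\log2}{n}\le\frac12\log\Big(1+\sum_{k:\,\nu_k>t}Q_k\Big).
$$

Solve for the sum and insert the resulting bound in (10). Letting $n\to\infty$ and $\epsilon\to0$ gives $P\ge\mathcal P(\nu_{\mathfrak N})$. ∎

## 5 Application example

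Take uniform traffic on a disk of radius $R$, with $\nu(x)=\nu_R(|x|/R)^\alpha$ and $\alpha>0$. Put $a=\alpha/2$ and $z=2\eta_s$. Then $G_\nu(t)=1-(t/\nu_R)^{1/a}$ on $[0,\nu_R]$. Expand the exponential in (8) and use the beta integral

$$
\int_0^1(1-s^{1/a})^k\,ds=\frac{k!}{(a+1)\cdots(a+k)}.
$$

In both downlink and uplink, the result is

$$
\frac{\tilde P_m}{\nu_R}=\sum_{k\ge1}\frac{z^k}{(a+1)\cdots(a+k)}=\frac{z}{a+1}\,{}_1F_1(1;a+2;z).
$$

Theorem 5.1 of [1] prints the prefactor $z^{a+2}$. It should read $z/(a+1)$, in agreement with (1), which is asymptotically linear in $z$ at low load.

The cost of discretization is also explicit. Split $[0,\nu_R]$ into $K$ equal intervals, and give each cell the lower or the upper end of its interval. The two step functions differ by the constant $\nu_R/K$. By (2), their power thresholds enclose $\tilde P_m$ and differ by exactly $(e^z-1)\nu_R/K$.

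## 6 Conclusion

The minimal power formula of [1] follows from single-user random coding, Fano's inequality and elementary properties of entropy. Exchangeability supplies the estimate for which the converse usually calls on the entropy power inequality. The integral (2) then carries the result from finite networks to the continuum.

Lemma 3.1 covers a white Gaussian summand only, which is all that the scalar channel requires. Fading channels and multiple antennas are not addressed here.

## References

[1] J.-M. Gorce, H. V. Poor and J.-M. Kelif, "Spatial continuum extensions of asymmetric Gaussian channels (multiple access and broadcast)," Inria Research Report 8846, arXiv:1602.00928, 2016.

[2] G. Caire, R. R. Müller and R. Knopp, "Hard fairness versus proportional fairness in wireless communications: the single-cell case," *IEEE Trans. Inf. Theory*, vol. 53, no. 4, pp. 1366–1385, 2007.

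[3] C. Tian, S. Diggavi and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011; arXiv:0906.3183.

[4] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 2–14, 1972.

[5] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, pp. 279–280, 1974.

[6] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, pp. 101–112, 1959.

[7] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 3595–3599, 2017.

[8] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011; arXiv:1004.3332.

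[9] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, pp. 2087–2104, 2014.

[10] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, pp. 133–156, 1978.

[11] S. Kamath and C. Nair, "The strong data processing constant for sums of i.i.d. random variables," in *Proc. IEEE Int. Symp. Information Theory*, 2015.

[12] M. Madiman, P. Nayar and T. Tkocz, "Two remarks on generalized entropy power inequalities," arXiv:1904.02314, 2019.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[14] N. Jindal, S. Vishwanath and A. Goldsmith, "On the duality of Gaussian multiple-access and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 5, pp. 768–783, 2004.

[15] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2796–2815, 1998.
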